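\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerpreview}{Theorem}
\newenvironment{preview}[1]
  {\renewcommand\theinnerpreview{#1}\innerpreview}{\endinnerpreview}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A Short Proof of the Three-State Quota Violation Formula for Divisor Methods with Nonzero Allocations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An apportionment that guarantees every state a seat may leave a large state below its lower quota. For three states with asymptotically uniform populations, Wunder and Cutrone found the exact probability of a quota violation under the five classical divisor methods. This paper gives a short, self-contained proof. Each way of splitting the house between the two larger states gives two thresholds for their population ratio, one for the seats and one for the quotas. In the limit, a violation occurs when the ratio lies between such a pair, so the probability is a sum of interval lengths.

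With absolute values around its terms, the formula extends to every strictly increasing divisor function with $\delta(0)=0$ and $s\le\delta(s)\le s+1$. The same comparison yields quota stabilization and, for the classical methods, the large-house limits and the probability, under any population density, of a lower quota violation caused by the guaranteed seat.
\end{abstract}

\section{Introduction and Foundations}

\subsection{Background on Apportionment}
Suppose $M$ seats are shared among $n\le M$ states with populations $0<p_1<\dots<p_n$. The \emph{standard quota} of state $i$ is $q_i=Mp_i/(p_1+\dots+p_n)$. An apportionment $(a_1,\dots,a_n)$ has a \emph{lower quota violation} at state $i$ if $a_i<\lfloor q_i\rfloor$, and an \emph{upper quota violation} if $a_i>\lceil q_i\rceil$. These conditions are equivalent to $a_i\le q_i-1$ and $a_i\ge q_i+1$, respectively.

A \emph{divisor method} is specified by a strictly increasing function $\delta$ on the nonnegative integers. Throughout the paper we assume
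\begin{equation}\label{standing}
\delta(0)=0\qquad\text{and}\qquad s\le\delta(s)\le s+1 .
\end{equation}
Every state starts with one seat. The other seats are handed out one at a time, each to the state with the largest \emph{priority} $p_i/\delta(r)$, where $r$ is the number of seats that state already holds. The result is written $A_M(p_1,\dots,p_n)$, or simply $A(p_1,\dots,p_n)$.

The five \emph{classical methods} have $\delta(0)=0$ and the following values for $s\ge1$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & $\delta(s)$ & $\delta(s)/(s+1)$ & $\delta(s)/s$ & $\lim\,(\delta(s)-s)$\\ \hline
Adams & $s$ & $1-\frac1{s+1}$ & $1$ & $0$\\
Dean & $s+\frac{s}{2s+1}$ & $1-\frac1{2s+1}$ & $1+\frac1{2s+1}$ & $\frac12$\\
Huntington-Hill & $\sqrt{s(s+1)}$ & $\sqrt{1-\frac1{s+1}}$ & $\sqrt{1+\frac1s}$ & $\frac12$\\
Modified Webster & $s+\frac12$ & $1-\frac1{2s+2}$ & $1+\frac1{2s}$ & $\frac12$\\
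Modified Jefferson & $s+1$ & $1$ & $1+\frac1s$ & $1$\\ \hline
\end{tabular}
\end{center}
The table shows that for each classical method
\begin{equation}\label{monotone}
\frac{\delta(s)}{s+1}\ \text{ is nondecreasing for } s\ge0,
\qquad
\frac{\delta(s)}{s}\ \text{ is nonincreasing for } s\ge1 .
\end{equation}

\subsection{Nonzero Allocation Constraints}
Seats and quotas do not change when all populations are rescaled, so three populations may be written $(1,x,y)$ with $1<x<y$. The next two definitions are those of \citet{WC}.

\begin{definition}\label{caused}
A quota violation in $A(1,x,y)$ is \emph{caused by nonzero allocations} if $A(1,x,y)=(1,A_{M-1}(x,y))$ and the two-state apportionment $A_M(x,y)$ has no violation.
\end{definition}

\begin{definition}
Let $\Pr_h$ be the uniform distribution on $\{1<x<y<h\}$. The probability of an event $E$ under the \emph{asymptotic uniform distribution} is $\lim_{h\to\infty}\Pr_h(E)$, when this limit exists.
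\end{definition}

Wunder and Cutrone organize their analysis around the statistic $\tau=(1-2x+y)/(3y)$. Its level sets, the \emph{$\tau$-lines}, are
\begin{equation}\label{line}
x=ty+\tfrac12,\qquad t=\tfrac12(1-3\tau)\in(0,1).
\end{equation}
We work with the ratio $x/y$, and use $\tau$ only to recover their statements.

\section{Main Results}
A \emph{split} is a pair of integers $(j,k)$ with $j+k=M$ and $1\le j<k$. For each split set
\[
\alpha_j=\frac{\delta(j-1)}{\delta(k-1)},\qquad \beta_j=\frac jk .
\]
Let $I_j$ be the open interval with endpoints $\alpha_j$ and $\beta_j$, in either order, and let $U=\bigcup_j I_j\subseteq(0,1)$. All results below concern three states, $M\ge3$ seats, and a divisor function satisfying \eqref{standing}.

\begin{preview}{\ref{stab}}
For all but finitely many $t\in(0,1)$, the apportionment $A(1,x,y)$ is constant once $y$ is large and $x/y$ is close to $t$. It then has a lower quota violation caused by nonzero allocations if $t\in U$, and no violation otherwise.
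\end{preview}

The main theorem is the exact probability formula.

\begin{preview}{\ref{main}}
Under the asymptotic uniform distribution, quota violations and quota violations caused by nonzero allocations both have probability $P_M=\sum_{1\le j<M/2}|\beta_j-\alpha_j|$. For the five classical methods,
\begin{equation}\label{formula}
P_M=\sum_{k=\lceil M/2\rceil}^{M-1}M\left(\frac1k-\frac1{k+D(k)}\right),
\end{equation}
where
\[
D(k)=\frac{(M-k)\delta(k-1)-k\,\delta(M-k-1)}{\delta(k-1)+\delta(M-k-1)} .
\]
\end{preview}

\begin{preview}{\ref{limit}}
If $\delta(s)-s\to c$ as $s\to\infty$, then $P_M\to(1-c)(2\ln2-1)$ as $M\to\infty$.
\end{preview}

\begin{preview}{\ref{wedge}}
For a classical method and any density $f$ on $\{1<x<y\}$, a lower quota violation caused by nonzero allocations has probability $\sum_j\iint_{W_j}f$, where
\[
W_j=\{(x,y):\ 1<x<y,\ \ \alpha_jy<x\le\beta_jy-1\}.
\]
\end{preview}

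The first three results, in the full forms given below, contain Theorems 4.6, 4.7, 5.12 and 5.16 of \citet{WC}. The fourth gives their integral along $\tau$-lines (their Theorem 5.22, our Theorem \ref{tauint}) and also covers the Adams method, which that integral does not. Two of their statements are false in their broadest reading and need restrictions that appear in their surrounding text; see Remarks \ref{scope} and \ref{jeff}. No result of their paper is used in our proofs.

\section{Assumptions and Background Information}
As in \citet{WC}, ties are excluded: we assume $p_i/\delta(r)\ne p_l/\delta(s)$ for $i\ne l$ and $1\le r,s\le M$. This removes finitely many lines from the $(x,y)$-plane and changes no probability.

We need two standard facts. The first is the min-max inequality of \citet{BY}. The second contains their result that two states always stay within quota.

\begin{lemma}\label{minmax}
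For $i\ne l$ we have $p_l\,\delta(a_i-1)<p_i\,\delta(a_l)$. In particular, $a_1\le\dots\le a_n$.
\end{lemma}
\begin{proof}
If $a_i=1$, the left side is zero and the right side is positive. Otherwise state $i$ won its last seat with priority $p_i/\delta(a_i-1)$. This exceeded the priority of state $l$ at that moment, which was at least $p_l/\delta(a_l)$. Finally, if $a_i>a_l$, the inequality forces $p_i>p_l$.
\end{proof}

\begin{lemma}\label{upper}
If $\delta(s)\le s+\frac1{n-1}$ for all $s$, then $n$ states have no upper quota violation. In particular, two states have no violation of either kind.
\end{lemma}
\begin{proof}
Suppose $q_i\le a_i-1$. Then $q_i\le\delta(a_i-1)$, so Lemma \ref{minmax}, applied to the quotas, gives $q_l<\delta(a_l)\le a_l+\frac1{n-1}$ for every $l\ne i$. Adding these $n$ bounds on the quotas gives $M<M$. With two states, a lower violation at one is an upper violation at the other.
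\end{proof}

States 2 and 3 win their seats in the same order whether or not state 1 is present. By Lemma \ref{upper}, Definition \ref{caused} therefore reduces to one condition: \emph{a violation is caused by nonzero allocations exactly when $a_1=1$.}

\section{Asymptotic Quota Stabilization via the Ratio $x/y$}

\subsection{Comparing Seats with Quotas}
When $a_1=1$, the two larger states share $M-1$ seats, so they cannot both reach their parts of a split. One comparison of priorities decides which of them falls short.

\begin{lemma}\label{compare}
Suppose $a_1=1$.
\begin{enumerate}
\item State 3 is below its lower quota if and only if $x/y>\alpha_j$ and $q_3\ge k$ for some split.
\item State 2 is below its lower quota if and only if $x/y<\alpha_j$ and $q_2\ge j$ for some split.
\item If $q_1<1$ and there is any quota violation, then state 2 or state 3 is below its lower quota.
\end{enumerate}
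\end{lemma}
\begin{proof}
Fix a split. Since $a_2+a_3=j+k-1$, either $a_2\ge j$ and $a_3<k$, or $a_2<j$ and $a_3\ge k$. Lemma \ref{minmax} gives $y\,\delta(j-1)<x\,\delta(k-1)$ in the first case and the reverse inequality in the second. Hence
\[
a_3<k\iff x/y>\alpha_j,\qquad\qquad a_2<j\iff x/y<\alpha_j .
\]
State 3 is below its lower quota exactly when $a_3<k\le q_3$ for some integer $k$. Such a $k$ belongs to a split, because $0<M-k\le a_2\le a_3<k$. Likewise, an integer $j$ with $a_2<j\le q_2$ belongs to a split, because $q_2<M/2$. This proves parts 1 and 2.

If $q_1<1$, then state 1 is within quota and $a_2+a_3<q_2+q_3$. An upper violation at one of states 2 and 3 then forces a lower violation at the other.
\end{proof}

\subsection{The Limiting Apportionment}
For $t\in(0,1)$, regard $(t,1)$ as the populations of states 2 and 3 alone. Their quotas are
\[
\tilde q_2=\frac{Mt}{1+t},\qquad \tilde q_3=\frac M{1+t}.
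\]
Call $t$ \emph{exceptional} if $(t,1)$ has a tie or these quotas are integers. There are finitely many exceptional values, and they include every $\beta_j$ and every nonzero $\alpha_j$.

\begin{theorem}[Asymptotic Quota Stabilization]\label{stab}
Assume \eqref{standing}, and let $t\in(0,1)$ be nonexceptional. The following hold whenever $y$ is large enough and $x/y$ is close enough to $t$. In particular, they hold for all large $x$ on the $\tau$-line \eqref{line}.
\begin{enumerate}
\item $A(1,x,y)=(1,A_{M-1}(t,1))$.
\item If $t\in U$, there is a lower quota violation caused by nonzero allocations. If $t\notin U$, there is no violation.
\item Let state $i\in\{2,3\}$ win the last seat of $A_M(t,1)$. If it has $\lfloor\tilde q_i\rfloor$ seats there, then in $A(1,x,y)$ it has $\lfloor\tilde q_i\rfloor-1$ seats and is below its lower quota. Otherwise it has $\lceil\tilde q_i\rceil$ seats there, and $A(1,x,y)$ has no violation.
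\end{enumerate}
\end{theorem}
\begin{proof}
Rescale the populations to $(1/y,\,x/y,\,1)$, which tends to $(0,t,1)$. Only finitely many priorities matter. Those of state 1 tend to zero, and those of states 2 and 3 tend to distinct positive limits. This proves part 1.

The quotas tend to $(0,\tilde q_2,\tilde q_3)$, so eventually $q_1<1$ and $q_2,q_3$ have the same floors and ceilings as their limits. Now $\tilde q_3>k$ means $t<\beta_j$, and $\tilde q_2>j$ means $t>\beta_j$. The two criteria of Lemma \ref{compare} thus become
\[
\alpha_j<t<\beta_j\qquad\text{and}\qquad\beta_j<t<\alpha_j ,
\]
which proves part 2. Part 3 holds because $A_M(t,1)$ is within quota by Lemma \ref{upper}, and removing its last seat gives $A_{M-1}(t,1)$.
\end{proof}

\section{Probability of Quota Violations in Three States}

\subsection{The Exact Formula}

\begin{theorem}\label{main}
Assume \eqref{standing}. Under the asymptotic uniform distribution, quota violations and quota violations caused by nonzero allocations both have probability
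\[
P_M=\sum_{1\le j<M/2}\left|\frac j{M-j}-\frac{\delta(j-1)}{\delta(M-j-1)}\right| .
\]
Formula \eqref{formula} holds if and only if $\alpha_j\le\beta_j$ for every split. In particular, it holds for the five classical methods.
\end{theorem}
\begin{proof}
Let $E\subseteq\{1<x<y\}$ be either event. The substitution $(x,y)=(htw,hw)$ gives
\[
\Pr\nolimits_h(E)=\frac{h^2}{(h-1)^2}\int_0^1\!\!\int_0^1\mathbf 1_E(htw,hw)\,2w\,dw\,dt .
\]
By Theorem \ref{stab}, the indicator tends to $\mathbf 1_U(t)$ for every $w>0$ and every nonexceptional $t$. By bounded convergence, $\Pr_h(E)$ tends to the length of $U$.

By \eqref{standing}, both $\alpha_j$ and $\beta_j$ lie in
\begin{equation}\label{window}
\left[\frac{j-1}{M-j},\ \frac{j}{M-j-1}\right].
\end{equation}
Each of these intervals ends where the next begins. So the $I_j$ are disjoint, and $U$ has length $\sum_j|\beta_j-\alpha_j|$.

For a split $(j,k)$, the definitions give
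\begin{equation}\label{dictionary}
\frac Mk=1+\beta_j,\qquad \frac M{k+D(k)}=1+\alpha_j .
\end{equation}
Also $D(M/2)=0$ when $M$ is even. The right side of \eqref{formula} is therefore $\sum_j(\beta_j-\alpha_j)$, which equals $P_M$ exactly when no term is negative. Finally, $\alpha_j\le\beta_j$ says that $\delta(j-1)/j\le\delta(k-1)/k$, and the classical methods satisfy this by \eqref{monotone}.
\end{proof}

For example, the modified Jefferson method has $\alpha_1=0$ and $\alpha_j=\beta_j$ for $j\ge2$, so $P_M=1/(M-1)$.

\begin{remark}\label{scope}
Theorem 5.12 of \citet{WC} is worded for a general divisor method, within a section restricted to the classical five. Some restriction is necessary. If $M=5$, $\delta(1)=2$ and $\delta(s)=s+\frac12$ for $s\ge2$, then $P_5=\frac14+\frac2{15}$, while \eqref{formula} gives $\frac14-\frac2{15}$.

The bounds $s\le\delta(s)\le s+1$ are implicit in that paper, through its appeal to the two-state theorem, and explicit in \citet{WCflips}. They were not used above to prove part 1 of Theorem \ref{stab}, or to show that the probability of a violation is the length of $U$. Those two statements hold for every strictly increasing $\delta$ with $\delta(0)=0$.
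\end{remark}

\subsection{The Limit as $M\to\infty$}

\begin{theorem}\label{limit}
Assume \eqref{standing}, and suppose $\delta(s)-s\to c$ as $s\to\infty$. Then
\[
\lim_{M\to\infty}P_M=(1-c)(2\ln2-1).
\]
The limit is $2\ln2-1$ for Adams, $0$ for modified Jefferson, and $\ln2-\frac12$ for Dean, Huntington-Hill and modified Webster.
\end{theorem}
\begin{proof}
Put $\theta_s=s-\delta(s-1)$, so that $0\le\theta_s\le1$ and $\theta_s\to1-c$. For every split,
\[
M|\beta_j-\alpha_j|=\frac{M\,|k\theta_j-j\theta_k|}{k(k-\theta_k)}\le\frac M{k-1}\le3 .
\]
Let $g_M$ take this value on $(\frac{j-1}M,\frac jM]$ for each split and vanish elsewhere, so that $P_M=\int_0^{1/2}g_M$. For fixed $z\in(0,\frac12)$, taking $j=\lceil Mz\rceil$ shows that $g_M(z)\to(1-c)(1-2z)/(1-z)^2$. By bounded convergence,
\[
P_M\to(1-c)\int_0^{1/2}\frac{1-2z}{(1-z)^2}\,dz=(1-c)(2\ln2-1).\qedhere
\]
\end{proof}

\subsection{General Population Densities}
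Lemma \ref{compare} involves no limit, so it also locates the violations for finite populations. The condition $q_3\ge k$ is the same as $x\le\beta_jy-1$. Part 1 of the lemma therefore describes the wedges
\[
W_j=\{(x,y):\ 1<x<y,\ \ \alpha_jy<x\le\beta_jy-1\}.
\]

\begin{theorem}\label{wedge}
Let $A$ be a classical method. Apart from ties, $A(1,x,y)$ has a lower quota violation caused by nonzero allocations if and only if $(x,y)$ lies in some $W_j$. On $W_j$ the quotas have floors $(0,j-1,k)$, so the wedges are disjoint. Under any density $f$ on $\{1<x<y\}$, this event has probability
\[
\sum_{1\le j<M/2}\ \iint_{W_j}f(x,y)\,dx\,dy .
\]
For the four methods other than modified Jefferson, the word ``lower'' may be omitted.
\end{theorem}
\begin{proof}
On $W_j$ we have $q_3\ge k$ and $q_2>\alpha_jk\ge j-1$. The nonnegative numbers $q_1$, $q_2-(j-1)$ and $q_3-k$ add up to $1$, and the first two are positive. Each is thus less than $1$, which gives the floors.

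If $a_1\ge2$, then Lemma \ref{minmax} and \eqref{monotone} give $p_l<\delta(a_l)/\delta(1)\le a_l$ for $l=2,3$. Then $1+x+y<M$, so $q_1>1$. Hence $a_1=1$ on $W_j$, and state 3 is below its lower quota by Lemma \ref{compare}.

Conversely, suppose $a_1=1$. By Lemma \ref{compare}, it is enough to show that states 1 and 2 are not below their lower quotas. If $q_2\ge j$ for a split, then $q_3<k$, so $x/y>\beta_j\ge\alpha_j$. This rules out state 2. Next, $p_l>a_l/2$ for $l=2,3$. This is clear if $a_l=1$, and otherwise Lemma \ref{minmax} and \eqref{monotone} give $p_l>\delta(a_l-1)/\delta(1)\ge a_l/2$. So $1+x+y>M/2$ and $q_1<2$, which rules out state 1.

The last assertion is Lemma \ref{upper} with $n=3$, since those four methods have $\delta(s)\le s+\frac12$.
\end{proof}

\begin{remark}\label{jeff}
For modified Jefferson, the word ``lower'' is needed here and in Theorem \ref{tauint}. With $M=10$, the quotas $(1.5,\,1.6,\,6.9)$ and all nearby ones receive $(1,1,8)$. This upper violation satisfies Definition \ref{caused} but lies in no wedge. \citet{WC} discard the case $q_1\ge1$ in the proof of their Lemma 5.21, so the event they measure is a violation with $q_1<1$. By the proof above and part 3 of Lemma \ref{compare}, that is exactly the event in Theorem \ref{wedge}.
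\end{remark}

\subsection{The Integral along $\tau$-Lines}
It remains to express Theorem \ref{wedge} in the coordinates of \citet{WC}. Fix a $\tau$-line \eqref{line} with $t$ nonexceptional, and put $k=\lfloor\tilde q_3\rfloor$ and $j=M-k$. This pair need not be a split. Let $y_\tau^F$ be the infimum of the $z>0$ such that the quotas on the line have floors $(0,j-1,k)$ for all $y>z$. Define
\[
V=\bigcup_{m=\lfloor M/2\rfloor+1}^{M-1}\left(1-\frac{2M}{3m},\ 1-\frac{2M}{3(m+D(m))}\right).
\]
For a classical method, \eqref{dictionary} shows that $\tau\in V$ if and only if $t\in U$. Set $y_\tau^{\max}=\infty$ for $\tau\in V$, and otherwise set
\[
y_\tau^{\max}=\max\{y_\tau^F,y_\tau^*\},\qquad
y_\tau^*=\frac{\delta(k-1)}{2\delta(j-1)-2t\,\delta(k-1)} .
\]
The denominator is positive. This is clear if $j\ge k$, while if $j<k$, then $t<\beta_j$ and $t\notin U$ force $t<\alpha_j$.

\begin{theorem}\label{tauint}
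Let $A$ be a classical method other than Adams, and let $f$ be a density on $\{1<x<y\}$, extended by zero. A lower quota violation caused by nonzero allocations has probability
\[
\int_{-1/3}^{1/3}\int_{y_\tau^F}^{y_\tau^{\max}}
f\!\left(\frac{(1-3\tau)y+1}{2},\,y\right)\frac32\,y\,dy\,d\tau .
\]
For Dean, Huntington-Hill and modified Webster, the word ``lower'' may be omitted.
\end{theorem}
\begin{proof}
The map $(\tau,y)\mapsto(x,y)$ has absolute Jacobian $\frac32y$. By Theorem \ref{wedge}, it suffices to show that a point of the line with $1<x<y$ and $y\ne y_\tau^F$ lies in a wedge exactly when $y_\tau^F<y<y_\tau^{\max}$.

Suppose first that $y>y_\tau^F$. The floors are $(0,j-1,k)$, so the only possible wedge is $W_j$. The point lies in it exactly when $x\,\delta(k-1)>y\,\delta(j-1)$, an inequality that itself forces $j<k$. If $\tau\notin V$, this inequality rearranges to $y<y_\tau^*$. If $\tau\in V$, then $t\in I_i$ for some $i$. By \eqref{window}, $\frac{i-1}{M-i}<t<\frac i{M-i}$, so $\lfloor\tilde q_3\rfloor=M-i$ and $i=j$. The inequality then holds, because $x/y>t>\alpha_j$.

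It remains to show that a point of the line in a wedge $W_i$ has $y\ge y_\tau^F$. Put $m=M-i$. We claim that
\[
\frac{i-1}{m+1}<t<\frac im .
\]
The upper bound holds because $t<x/y<\beta_i$, and the lower bound is trivial for $i=1$. Let $i\ge2$. The four methods satisfy $\delta(s)\ge s+\frac13$ for $s\ge1$, so
\[
q_2>\alpha_im\ge\delta(i-1)\ge i-\tfrac23,\qquad q_1\le i-q_2<\tfrac23 .
\]
Since $q_3<m+1$, we get $t=(q_2-\frac12q_1)/q_3>(i-1)/(m+1)$, as claimed.

The claim says that $m<\tilde q_3<m+1$, so $(i,m)=(j,k)$. The quotas at our point thus have the same floors as their limits. Along the line each quota is a ratio of positive linear functions of $y$, hence monotone. The floors therefore never change again, and $y\ge y_\tau^F$.
\end{proof}

\section{Conclusion}
Each term of the Wunder--Cutrone formula is the distance between a quota threshold $j/k$ and a seat threshold $\delta(j-1)/\delta(k-1)$. Once this is seen, the formula follows from Lemma \ref{compare} and bounded convergence. The original proof computes the distribution of $\tau$, controls the stabilization thresholds through their piecewise rational form, and follows the last seat through three ranges of a fractional part. It also treats the two parities of $M$ separately and imports a classification of violations from an earlier paper. None of these steps is needed here.

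The formulas for the classical methods, the stabilization theorem and the reduction to two states with $M-1$ seats are due to \citet{WC}. Their equation for $D(k)$ is the priority comparison behind $\alpha_j$, and their Proposition 5.2 points out the role of $x/y$. Theorem \ref{wedge} is close to the case $\lfloor q_1\rfloor=0$ of the test they quote from their earlier work as Theorem 3.4. Their outline for more than three states is not treated here.

The condition $\alpha_j\le\beta_j$ is a comparison of divisor ratios with those of Jefferson's method, of the kind used to order apportionment methods by \citet{BY} and \citet{MOP}. Computing apportionment probabilities as volumes of regions cut out by linear inequalities is an established technique; see \citet{SPDD} and \citet{DS} for seat biases, and \citet{McCune} for the Alabama paradox.

\appendix
\section{Comparison with Published Simulations}
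Theorem \ref{wedge} gives a closed form for the classical methods when the three populations are independent exponential variables with a common mean. The sorted quotas are then uniform on a region of area $M^2/12$ in the $(q_1,q_3)$-plane. The inequalities $q_1>0$, $q_3\ge k$ and $q_2>\alpha_jq_3$ cut out a right triangle with legs $j-k\alpha_j$ and $(j-k\alpha_j)/(1+\alpha_j)$. For $j\ge2$ the whole triangle satisfies $q_1<1<q_2<q_3$. For $j=1$ it has area $\frac12$, and half of it satisfies $q_1<q_2$. A lower quota violation caused by nonzero allocations therefore has probability
\begin{equation}\label{exp}
\frac3{M^2}+\frac6{M^2}\sum_{2\le j<M/2}\frac{\bigl(j-(M-j)\alpha_j\bigr)^2}{1+\alpha_j}.
\end{equation}
The table compares the formulas at $M=10$ with the sample frequencies reported by \citet[Appendix A]{WC}.

\begin{center}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Asymptotic uniform} & \multicolumn{2}{c}{Exponential}\\
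Method & Theorem \ref{main} & Sample & Formula \eqref{exp} & Sample\\
\midrule
Adams & 0.380 & 0.380 & 0.095 & not reported\\
Dean & 0.278 & 0.280 & 0.056 & 0.056\\
Huntington-Hill & 0.257 & 0.257 & 0.049 & 0.049\\
Modified Webster & 0.235 & 0.236 & 0.043 & 0.043\\
Modified Jefferson & 0.111 & 0.111 & 0.030 & 0.030\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
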